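# GENERATING THE EFFICIENT OUTCOME SET OF A BICRITERIA LINEAR PROGRAM IN $O(\sqrt n\,L)$ PARALLEL ROUNDS OF NEWTON STEPS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Benson's algorithm OUTSET generates the $E$ efficient outcome edges of a bicriteria linear program by solving up to $2E+4$ linear programs in succession. This article presents an interior point algorithm, OUTPATH, for the same problem. For integer data and a nonempty, compact feasible set, it finds the entire efficient outcome set exactly in $O(\sqrt n\,L)$ rounds, each consisting of $O(E+1)$ independent Newton steps in exact arithmetic. Here $n$ is the number of variables and $L$ is the usual bit-length parameter. The number of rounds thus meets the classical bound for one linear program, while the bound on the total number of steps keeps its order. In contrast, a deterministic method that sees only the outcomes and multipliers of scalar subproblems, and solves polynomially many at a time, can be forced through $\Omega(L/\log L)$ stages of subproblems. For any fixed number of criteria, $O(\sqrt n\,L)$ rounds still suffice, with a larger but output-polynomial number of steps per round.

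*Key words.* Multiple objective linear programming, bicriteria linear programming, efficient outcome set, interior point methods, parallel algorithms.

## 1. Introduction

A multiple objective linear program calls for maximizing $p\ge2$ linear criteria simultaneously over a polyhedron in $\mathbf R^n$. The tradeoffs open to the decision maker are described by its efficient outcome set, which lies in $\mathbf R^p$. When $p=2$ and the polyhedron is compact, this set is a point or a chain of $E$ edges. The number $E$ can be exponential in $n$.

Benson [3] proved that his algorithm OUTSET generates the whole chain with at most $2E+4$ linear programs. Each edge is computed from the preceding one, as in the parametric method of Adler and Monteiro [1]. The dichotomic method of Eisner and Severance [12] and Aneja and Nair [2] uses $O(E+1)$ weighted sums instead. Bökler et al. [6] obtained polynomial delay and polynomial space for two criteria. For more criteria there are outer and inner approximation methods, which can be made output-polynomial when $p$ is fixed; see Benson [4], Bökler and Mutzel [7] and Csirmaz [10].

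All of these methods finish one scalar problem before they formulate the problems that depend on it. Path following solves one linear program in $O(\sqrt nL)$ Newton steps [19]. Call a batch of mutually independent Newton steps a *round*. The resulting bound for OUTSET is $O((E+1)\sqrt nL)$, both in steps and in rounds. The dichotomic method can be run breadth first. It then needs $O(L)$ stages, by the usual area argument (cf. [11]), which gives $O(\min\{E+1,L\}\sqrt nL)$ rounds.

Interior point methods have also been applied directly to multiple objective problems. Fliege [13] used warm starts to compute discrete approximations of the efficient set, and his work is the closest to ours in method. Blanco et al. [5] gave an exact approach through a sequence of semidefinite programs. We know of no earlier exact, output-sensitive method that meets the round bound of a single linear program.

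This article gives three results. They assume integer data and a nonempty, compact feasible set, and they count Newton steps in exact arithmetic.

First, the algorithm OUTPATH generates the efficient outcome set of a bicriteria problem in $O(\sqrt nL)$ rounds of $O(E+1)$ steps each (Theorem 4.1). No nondegeneracy assumption or starting point is needed. This removes the factor $E+1$ from the round bound of OUTSET and the factor $\min\{E+1,L\}$ from that of the dichotomic method. The gain is in parallel time. The bound on the total number of steps has the same order as before.

Second, calling a scalar solver in parallel does not give this result. A deterministic method that sees only outcomes and their multipliers, and makes polynomially many calls per stage, can be forced through $\Omega(L/\log L)$ stages (Theorem 5.1).

Third, for every fixed $p$, the efficient outcome set can be generated in $O(\sqrt nL)$ rounds of $O(V^{\lfloor p/2\rfloor}(\sqrt nL)^{p-1})$ steps each, where $V$ is the number of efficient extreme outcomes (Theorem 6.1).

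Several ingredients come from elsewhere. Restarting a central path after a change of objective is studied in [13, 21], and measuring such changes in the barrier metric in [18]. Our treatment of nonbranching bisections resembles a compressed quadtree [8]. Searching from both ends at once was used by Gallo et al. [14] to find all breakpoints of a monotone parametric maximum flow problem within the time bound for one flow. The packing argument in Section 6 uses Minty's parametrization of a monotone map [16].

Section 2 contains notation and preliminary results. The algorithm is stated in Section 3 and analyzed in Section 4. Section 5 gives the problems that yield the lower bound. Section 6 treats more than two criteria, and Section 7 concludes.

## 2. Notation and preliminaries

Let $A\in\mathbf Z^{m\times n}$, $d\in\mathbf Z^m$ and $C\in\mathbf Z^{p\times n}$. Assume that $X=\{x\in\mathbf R^n\mid Ax=d,\ x\ge0\}$ is nonempty and compact, and consider the problem

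$$\text{(MX)}\qquad \text{VMAX}:\ Cx,\ \text{ s.t. } x\in X.$$

When $p=2$ we call it (BX). Throughout, $p$ is fixed and implied constants may depend on it. Except in the barrier function, logarithms are to base 2. The symbol $e$ denotes a vector of ones.

Let $Y=CX$. The *efficient outcome set* $Y_E$ consists of those $y\in Y$ for which no $y'\in Y$ satisfies $y'\ge y$ and $y'\ne y$. Put $P=Y-\mathbf R^p_+$. Then $Y_E$ is the union of the bounded faces of $P$, and the extreme points of $P$ are the $V$ efficient extreme points of $Y$. For (BX), $E=V-1$.

Let $\Delta\ge1$ bound the absolute values of the subdeterminants of $[A\ d]$, and let $\|C\|\ge1$ bound those of the entries of $C$. Fix an integer $U\ge 2n\Delta\|C\|$, and put $L=\lceil\log U\rceil$. Hadamard's inequality supplies a value of $U$ for which $L$ is at most a constant times the input length. By Cramer's rule, the coordinates of the extreme points of $Y$ have absolute values and denominators at most $U$.

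We first use a standard artificial-variable construction to obtain a starting point. Put $\nu=n+2$ and $G=16U^6$, and define

$$\bar X=\{(x,z,z')\ge0\mid Ax+(d/U-Ae)z=d,\ \ \langle e,x\rangle+z+z'=\nu U\},$$

$$\bar C(x,z,z')=Cx-8U^4ze .$$

**Lemma 2.1.** *The point $x^0=Ue\in\mathbf R^\nu$ lies in $\bar X$. Moreover, $\bar C\bar X-\mathbf R_+^p=P$, and $\|y\|_\infty\le G$ for all $y\in\bar C\bar X$.*

*Proof.* The first statement follows by substitution. On $\bar X$, both $z$ and $\|Cx\|_\infty$ are at most $\frac32U^2$, which gives the last statement.

The face $z=0$ of $\bar X$ has image $Y$. In the variables $(x,z/U,z')$, the equations of $\bar X$ have integer data. By multilinearity, the subdeterminants of their matrix are at most $(n+U+1)(1+nU)\Delta\le2U^3$ in absolute value. An extreme point with $z>0$ therefore has $z\ge1/(2U^2)$. All of its criterion values are less than $-U$, so its outcome lies in $P$. Hence $Y\subseteq\bar C\bar X\subseteq P$. □

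From now on, $x$ denotes a point of $\bar X\subseteq\mathbf R^\nu$. Let $S$ be the linear space parallel to $\bar X$. For $x>0$ and $g\in\mathbf R^\nu$, put

$$F(x)=-\sum_j\ln x_j,\qquad \|v\|_x=\Big(\sum_j v_j^2/x_j^2\Big)^{1/2},$$

$$\|g\|_x^*=\max\{\langle g,v\rangle\mid v\in S,\ \|v\|_x\le1\},\qquad \delta(x,g)=\|g-\nabla F(x)\|_x^* .$$

Let $x(g)$ be the minimizer of $F-\langle g,\cdot\rangle$ over $\bar X$. Notice that $x(0)=x^0$. A *Newton step* at $x$ means solving the Newton system of this problem for a bounded number of right-hand sides. This also evaluates a bounded number of norms $\|\cdot\|^*_x$.

The following facts are standard; see [17, Sections 4.1 and 4.2].

**Theorem 2.1.** *Let $x\in\bar X$ be positive, and let $\delta=\delta(x,g)<1$.*

(a) *The Newton step has $\|\cdot\|_x$-length $\delta$ and leads to a positive $x^+\in\bar X$ with $\delta(x^+,g)\le(\delta/(1-\delta))^2$.*

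(b) *$\|\nabla F(x)\|_x^*\le\sqrt\nu$ and $\|x(g)-x\|_x\le\delta/(1-\delta)$.*

(c) *If $x'\in\bar X$ and $\|x'-x\|_x\le r<1$, then $(1-r)\|\cdot\|_x^*\le\|\cdot\|_{x'}^*\le(1-r)^{-1}\|\cdot\|_x^*$.*

(d) *For all $x'\in\bar X$, $\langle g,x'-x\rangle\le\nu+(\delta+\sqrt\nu)\delta/(1-\delta)$.*

For $w\in\mathbf R^p$ and a *level* $\varepsilon>0$, define

$$h(w)=\max_{x\in\bar X}\langle w,\bar Cx\rangle,\qquad g(w,\varepsilon)=\frac{2\nu}{\varepsilon}\bar C^Tw .$$

On the simplex $\Lambda=\{w\ge0\mid\langle e,w\rangle=1\}$, $h$ is the support function of $P$. By Theorem 2.1(d),

$$\delta(x,g(w,\varepsilon))\le\tfrac16\quad\Longrightarrow\quad h(w)-\varepsilon\le\langle w,\bar Cx\rangle\le h(w).\tag{1}$$

**Definition 2.1.** A *probe* at weight $w$ and level $\varepsilon$ is a positive $x\in\bar X$ with $\delta(x,g(w,\varepsilon))\le1/25$.

By Theorem 2.1(a), one Newton step turns a point with $\delta\le1/6$ into a probe. Therefore a probe $x$ can be updated by one Newton step after either of the following changes.

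(i) The weight $w$ is replaced by $w'$, where $\|g(w'-w,\varepsilon)\|_x^*\le1/8$.

(ii) The level is divided by $1+\theta$, where $0\le\theta\le1/(20\sqrt\nu)$.

For (ii), we use $\delta(x,(1+\theta)g)\le(1+\theta)\delta(x,g)+\theta\sqrt\nu$.

If $v\in S$ and $\|v\|_{x^0}\le1$, then $x^0\pm v\in\bar X$. Hence $\|\bar C^Tw\|^*_{x^0}\le G$ for $w\in\Lambda$. It follows that $x^0$ is a probe at every $w\in\Lambda$ at the level

$$\varepsilon_1=50\nu G .$$

**Lemma 2.2.** *If $\delta(x,g)\le1/25$ and $\|g'-g\|_x^*\ge\sigma$, where $0<\sigma\le1/8$, then*

$$\langle g'-g,\ x(g')-x(g)\rangle\ge\sigma^2/2 .$$

*Proof.* Put $u=x(g)$, $u'=x(g')$, $t_j=u_j/u'_j$ and $\tau=(\sum_j(1-t_j)^2)^{1/2}$. As a functional on $S$, $g'-g$ equals $\nabla F(u')-\nabla F(u)$. By the Cauchy–Schwarz inequality and Theorem 2.1(b), (c),

$$\tau\ge\|g'-g\|_u^*\ge\tfrac{23}{24}\sigma .$$

Since $t_j\le1+\tau$, we obtain

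$$\langle g'-g,u'-u\rangle=\sum_j\frac{(1-t_j)^2}{t_j}\ge\frac{\tau^2}{1+\tau}\ge\frac{\sigma^2}2 .\qquad\square$$

The last preliminary result passes from approximate outcomes to exact ones.

**Lemma 2.3.** *There is a number $\bar\varepsilon=2^{-O(L)}$, computable from $U$ and $p$, with the following property. Suppose that $Z\subseteq P$ is finite and*

$$\max_{y\in Z}\langle w,y\rangle\ge h(w)-\bar\varepsilon\quad\text{for all }w\in\Lambda .$$

*Then continued fraction rounding of the points of $Z$ yields a set $Z'$ with $\operatorname{conv}Z'-\mathbf R_+^p=P$.*

*Proof.* By the standard relation between vertex and facet sizes [20, Theorem 10.2], $P$ is described by integer inequalities $\langle a,y\rangle\le a_0$ with $a\ge0$ and $\|a\|_1\le H$, where $H$ is a fixed power of $U$. Put

$$\eta=1/(2HU^p),\qquad \bar\varepsilon=\eta/(p^2H^p).$$

At most one fraction with denominator at most $U$ lies within $\eta$ of a given number, and a continued fraction expansion of length $O(L)$ finds it [20, Chapter 6]. Round every coordinate of every $y\in Z$ in this way, discarding $y$ if some coordinate has no such fraction. Let $Z'$ be the resulting set.

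A point of $Z'$ has a common denominator at most $U^p$, and it violates each inequality of $P$ by at most $H\eta<U^{-p}$. It therefore violates none of them, so $Z'\subseteq P$.

Now let $v$ be an extreme point of $P$. Choose $p$ inequalities that are tight at $v$ and have linearly independent normals $a^1,\dots,a^p$. Apply the hypothesis to the normalized sum of these normals. This gives $y\in Z$ with $0\le\langle a^j,v-y\rangle\le pH\bar\varepsilon$ for every $j$. By Cramer's rule, $\|v-y\|_\infty\le p^2H^p\bar\varepsilon=\eta$. Thus $v\in Z'$. □

## 3. The algorithm OUTPATH

In Sections 3–5, $p=2$. We identify $\lambda\in\mathbf R$ with the weight $(1-\lambda,\lambda)$. Then $h$ is a convex, piecewise linear function on $\mathbf R$. Its breakpoints in $(0,1)$ correspond one-to-one to the $E$ efficient edges. Let $\omega_t>0$ be the jump in slope at a breakpoint $t$. The sum of all jumps is at most $4G$.

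By the *breakpoints of* an interval $I=[\alpha,\beta]$ we mean those in its interior. We write $|I|=\beta-\alpha$ and define

$$D(I)=h(\alpha)+h(\beta)-2h\Big(\frac{\alpha+\beta}2\Big)=\sum_{\alpha<t<\beta}\omega_t\min\{t-\alpha,\ \beta-t\}.\tag{2}$$

The second equality is checked on the functions $\max\{0,\lambda-t\}$. It shows that $D$ is monotone under inclusion, and that $D(I')+D(I'')\le D(I)$ for nonoverlapping subintervals $I',I''$ of $I$. Also, by convexity,

$$D([\lambda-\theta r,\lambda+\theta r])\le\theta D([\lambda-r,\lambda+r])\qquad(0\le\theta\le1).\tag{3}$$

Probes at level $\varepsilon$ at the ends and the midpoint of $I$ give an estimate $\hat D(I)$, in which each value of $h$ is replaced by the objective value of the probe. By (1),

$$|\hat D(I)-D(I)|\le2\varepsilon .\tag{4}$$

Call $I$ *flat* at level $\varepsilon$ if $D(I)\le512\varepsilon$. Call $\rho>0$ a *radius* for $\lambda$ at level $\varepsilon$ if $[\lambda-2\rho,\lambda+2\rho]$ is flat. Two facts will be used repeatedly. A point of a flat interval at distance $r>0$ from the nearer end has radius $r/2$. By (3), a radius remains a radius when it and the level are divided by the same factor greater than one.

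The algorithm moves probes, or copies of them, in two ways. A *descent* halves the level by $O(\sqrt\nu)$ changes of type (ii). A *slide* carries the weight to a prescribed value by changes of type (i), each as long as possible. A slide is *short* if both of its ends lie in $[\lambda-\rho,\lambda+\rho]$, where $\rho$ is a radius for some point $\lambda$.

**Definition 3.1.** A *task* consists of a level $\varepsilon$ and, at that level, a flat interval $I=[\alpha,\beta]$, radii $\rho_\alpha,\rho_\beta$ for its ends, and probes at its ends and midpoint.

Put $\varepsilon_*=\bar\varepsilon/514$. The probes required below are obtained by short slides, which are listed in the proof of Lemma 4.4.

**Algorithm OUTPATH**

**Step 1.** Create a task with $I=[0,1]$, level $\varepsilon_1$, both radii equal to 1 and all three probes equal to $x^0$. Every task begins at Step 2 and runs independently of the others, making one Newton step per round.

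**Step 2.** If $\varepsilon\le\varepsilon_*$, report the outcome $\bar Cx$ of the midpoint probe $x$ and end the task. Otherwise, if $\hat D(I)\le254\varepsilon$, halve $\varepsilon$, $\rho_\alpha$ and $\rho_\beta$, apply a descent to the three probes, and repeat Step 2. If $\hat D(I)>254\varepsilon$, continue.

**Step 3.** Call a tested interval *bent* if its estimate $\hat D$ is at least $128\varepsilon$. Test the two halves of $I$. If neither is bent, let $J$ be the middle half of $I$ and go to Step 4.

Otherwise, assume that the left half is bent, the other case being the mirror image. Put $I_j=[\alpha,\alpha+2^{-j}|I|]$. Let $k\ge2$ be the least integer with $|I_k|\le\rho_\alpha/4$, and declare $I_k$ not bent. Test the intervals between $I_1$ and $I_k$ in the order $I_2,I_{k-1},I_3,I_{k-2},\dots$, none of them twice. Stop as soon as, for some $i$, $I_i$ is known to be bent and $I_{i+1}$ is known not to be. Put $J=[\alpha+|I_i|/4,\ \alpha+|I_i|]$.

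**Step 4.** Let $\ell=|J|$, and divide $J$ into 2048 equal *cells*. Call an endpoint $\gamma$ of a cell *acceptable* if

$$\hat D([\alpha,\gamma])\le3\varepsilon\quad\text{and}\quad\hat D([\gamma,\beta])\le3\varepsilon .$$

If no endpoint is acceptable, go to Step 5. Otherwise choose an acceptable $\gamma$.

If $\varepsilon\le\varepsilon_*$, report the outcomes of the probes at the midpoints of $[\alpha,\gamma]$ and $[\gamma,\beta]$, and end the task. If not, replace $J$ by a subinterval of length $\ell/8$ that contains $J\cap[\gamma-\ell/16,\gamma+\ell/16]$. Divide $\varepsilon$, $\rho_\alpha$ and $\rho_\beta$ by 8. Apply three descents to the probes at $\alpha,\gamma,\beta$ and at the two midpoints, and repeat Step 4.

**Step 5.** Cut $I$ at the endpoints of all cells. Create a child task at the current level for each of the 2050 pieces, giving every cut point the radius $\ell/8$. The points $\alpha,\beta$ keep their current radii. End the present task.

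**Step 6.** When all tasks have ended, round the set $Z$ of reported outcomes as in Lemma 2.3. Output the bounded faces of $\operatorname{conv}Z'-\mathbf R^2_+$.

We call $J$ the *core* of the task, and the two closed intervals that remain on either side of it the *wings*.

In Step 2, a task increases its accuracy until it sees that $h$ is not affine on $I$. Step 3 locates the cause. Step 4 then proceeds as though the cause were a single efficient edge. It narrows down the weight of that edge while watching each wing as a whole. The task splits only when the probes contradict this supposition.

*Remark 3.1.* Plain bisection of the weights can leave on the order of $L$ intervals beside each breakpoint. Any of these may hide a very short edge, so each would have to be followed to the final level. Merging them into two wings saves this factor $L$ in work. The price is the search in Step 3, whose length is not bounded by a constant. Lemma 4.5 shows that the total delay caused by these searches is small.

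## 4. Convergence

We first bound the cost of a short slide. We then show that tasks split only $O(E)$ times, and finally that every line of descendants ends within $O(\sqrt nL)$ rounds.

**Lemma 4.1.** *A short slide takes $O(\sqrt\nu)$ Newton steps.*

*Proof.* Let the slide take place in $[\lambda-\rho,\lambda+\rho]$, where $\rho$ is a radius for $\lambda$ at level $\varepsilon$. By symmetry, assume that the weight increases. Let $f_0$ be a supporting affine function of $h$ at $\lambda$. By flatness,

$$0\le h-f_0\le512\varepsilon\quad\text{on }[\lambda-2\rho,\lambda+2\rho].$$

For $|t-\lambda|\le\rho$, put $y=\bar Cx(g(t,\varepsilon))$ and $b(t)=y_2-y_1$. The affine function $f(t')=(1-t')y_1+t'y_2$ has slope $b(t)$ and lies below $h$. By (1), $f-f_0\ge-\varepsilon$ at $t$, while $f-f_0\le512\varepsilon$ at $\lambda\pm2\rho$. Hence $b(t)$ differs from the slope of $f_0$ by at most $513\varepsilon/\rho$.

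Every change of weight, except possibly the last, meets the bound in (i) with equality. Let these full changes pass through $t_0<\dots<t_N$. By Lemma 2.2,

$$\frac{2\nu}\varepsilon(t_j-t_{j-1})\big(b(t_j)-b(t_{j-1})\big)\ge\frac1{128}.$$

Take square roots, add, and apply the Cauchy–Schwarz inequality. This gives

$$\frac{N^2}{128}\le\frac{2\nu}{\varepsilon}(t_N-t_0)\big(b(t_N)-b(t_0)\big)\le\frac{2\nu}\varepsilon\cdot2\rho\cdot\frac{1026\,\varepsilon}\rho=O(\nu).\qquad\square$$

For a task that reaches Step 3, let $\varepsilon_0$ be its level there. Let $J_0$ be the core chosen there, and put $\ell_0=|J_0|$. By (4),

$$252\varepsilon_0<D(I)\le512\varepsilon_0 .\tag{5}$$

A bent interval has $D\ge126\varepsilon_0$, and an interval found not to be bent has $D<130\varepsilon_0$. The latter also holds for the untested interval $I_k$, because (3) gives $D(I_k)\le64\varepsilon_0$. At every execution of Step 4, $J\subseteq J_0$ and $\ell/\varepsilon=\ell_0/\varepsilon_0$.

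**Lemma 4.2.** *Suppose that a task reaches Step 3. Then:*

(a) *$J_0$ is at distance at least $\ell_0/3$ from both ends of $I$.*

(b) *$\sum_{\alpha<t<\beta}\omega_t\min\{t-\alpha,\beta-t,\ell_0\}\ge126\varepsilon_0$.*

(c) *At no execution of Step 4 does one wing contain all the breakpoints of $I$.*

*Proof.* Part (a) follows from the definition of $J_0$. If $J_0$ is the middle half of $I$, then (b) follows from (2) and (5). Otherwise it follows from (2), since $D(I_i)\ge126\varepsilon_0$ and $|I_i|/2\le\ell_0$.

We prove (c) by induction on the executions of Step 4. Suppose first that $J_0$ was obtained from $I_i$. Since $D(I_i)>0$, some breakpoint of $I$ lies outside the right wing. The left wing is the left half of $I_{i+1}$. If it contained all the breakpoints of $I$, then (2) would give $D(I)=D(I_{i+1})<130\varepsilon_0$, contrary to (5). When $J_0$ is the middle half of $I$, this last argument applies to both wings, with the halves of $I$ in place of $I_{i+1}$.

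Now suppose that $\gamma$ is acceptable at level $\varepsilon$ and that the core, of length $\ell$, is replaced. The left wing is either unchanged or contained in $[\alpha,\gamma-\ell/16]$. In the second case, if it contained all the breakpoints of $I$, then (b) would give

$$D([\alpha,\gamma])\ge\sum_{\alpha<t<\beta}\omega_t\min\{t-\alpha,\ell/16\}\ge\frac{\ell}{16\ell_0}\,126\varepsilon_0>5\varepsilon .$$

By (4), this contradicts the acceptability of $\gamma$. The right wing is treated in the same way. □

**Lemma 4.3.** *The objects created in Steps 1 and 5 are tasks in the sense of Definition 3.1. At most $1+4100E$ of them are created.*

*Proof.* The probes needed in Step 5 are supplied in Lemma 4.4, so we check flatness and radii here. For Step 1, both follow from (2), because the jumps sum to at most $4G$.

Consider Step 5 at level $\varepsilon$. By (2), (5) and Lemma 4.2(a),

$$\sum_{t\in J_0}\omega_t\le\frac{1536\,\varepsilon_0}{\ell_0}=\frac{1536\,\varepsilon}\ell .\tag{6}$$

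Thus every cell has $D\le\varepsilon$. If Step 4 was executed only once, the wings are flat because $I$ is. Otherwise the point $\gamma$ chosen at the preceding execution lies in the present core. The wings are then contained in $[\alpha,\gamma]$ and $[\gamma,\beta]$, on which $D\le5\cdot8\varepsilon$. So all pieces are flat.

By Lemma 4.2(a), every point of $J_0$ has radius $\ell_0/8$ at level $\varepsilon_0$. By (3), it has radius $\ell/8$ at level $\varepsilon$. This proves the first statement.

We next show that no child has all the breakpoints of its parent. For a wing, this is Lemma 4.2(c). Suppose that one cell contained them all, and let $\gamma$ be an endpoint of that cell. By (2) and (6), both $D([\alpha,\gamma])$ and $D([\gamma,\beta])$ would be at most $(\ell/2048)(1536\varepsilon/\ell)<\varepsilon$. By (4), $\gamma$ would be acceptable, and Step 5 would not have been reached.

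By (5), a task that splits has at least one breakpoint. The breakpoint sets of the splitting tasks are therefore distinct nonempty subsets of a set of size $E$, any two of which are nested or disjoint. There are at most $2E$ such sets, and each split creates 2050 tasks. □

Define the *search length* $s$ of a task to be $\min\{i,k-i\}$ if Step 3 selects an index $i$, and 0 otherwise.

**Lemma 4.4.** *A task that begins at level $\varepsilon$, ends at level $\varepsilon'$ and has search length $s$ lasts*

$$O\big(\sqrt\nu\,(1+s+\log(\varepsilon/\varepsilon'))\big)$$

*rounds.*

*Proof.* Steps 2 and 4 are executed $O(1+\log(\varepsilon/\varepsilon'))$ times, with a bounded number of descents each. By Lemma 4.1, it remains to count short slides.

*Step 3.* For $r\le|I|/2$, the point $\alpha+r$ has radius $r/2$, so a slide between $\alpha+r$ and $\alpha+r/2$ is short. The same holds at the other end of $I$. The slide from $\alpha$ to $\alpha+|I_k|$ is short by the choice of $k$. Thus each test, from either end of the list, needs a bounded number of short slides.

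Before the last test, all intervals tested from the front are bent, and none tested from the back is. So at most $i$ tests are made from the front and at most $k-i$ from the back. Since the two kinds alternate, there are at most $2s+1$ in all. At the end, a probe at a point of $J_0$ is available.

*Points of the core in Steps 4 and 5.* Every point of $J$ has radius $\ell/8$, and a probe at some point of $J$ is available. All endpoints and midpoints of cells are therefore reached by a bounded number of short slides.

*The midpoints of $[\alpha,\gamma]$ and $[\gamma,\beta]$.* At the first execution of Step 4, $I$ is flat. The midpoint of the longer of the two intervals lies in the middle half of $I$, so it is reached by a short slide from the midpoint of $I$. The midpoint of the shorter is reached by a short slide from $\gamma$.

At a later execution, let $\gamma'$ be the point chosen at the preceding one. The interval $[\alpha,\gamma']$ is flat at the present level and has length at least $\ell_0/3$. Its midpoint thus has radius $\ell_0/12$. The midpoint of $[\alpha,\gamma]$ is at distance at most $\ell/2\le\ell_0/16$ from it, so one short slide suffices. The right side is symmetric. These probes include the midpoint probes of the wings needed in Step 5. □

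**Lemma 4.5.** *Consider a sequence of tasks that starts with the initial task and in which each task is a child of the preceding one. The sequence has $O(L)$ members, and their search lengths sum to $O(L)$.*

*Proof.* Every level has the form $2^{-j}\varepsilon_1$ and exceeds $\varepsilon_*/8$. Hence only $O(L)$ levels occur.

Suppose that a task and its child, with intervals $I$ and $I'$, begin at the same level $\varepsilon$. Then the parent split with $J=J_0$ and $\varepsilon_0=\varepsilon$. There are three possibilities: $I'$ is a cell, or it lies in an interval that is not bent, or it does not overlap the bent interval $I_i$. By (5) and the superadditivity of $D$, each gives

$$D(I')\le D(I)-122\varepsilon .$$

Since $0\le D\le512\varepsilon$ on a flat interval, at most five members begin at the same level. This proves the first statement.

For the second, associate with an interval and the radii of its ends the number

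$$\Psi=\log^+\frac{|I|}{\rho_\alpha}+\log^+\frac{|I|}{\rho_\beta},\qquad\text{where }\log^+u=\max\{0,\log u\}.$$

Let a task and its child begin at levels $\varepsilon$ and $\varepsilon'$, with values $\Psi$ and $\Psi'$. We claim that

$$\Psi'\le\Psi+2\log(\varepsilon/\varepsilon')-s+7,\tag{7}$$

where $s$ is the search length of the parent.

Let $\psi_\alpha,\psi_\beta$ be the two terms of the parent's value at Step 3. Radii shrink in proportion to the level, so

$$\psi_\alpha+\psi_\beta\le\Psi+2\log(\varepsilon/\varepsilon_0).$$

Likewise, $\Psi'\le\Psi''+2\log(\varepsilon_0/\varepsilon')$, where $\Psi''$ is computed for the child's interval with the radii scaled back to level $\varepsilon_0$. At that level, every cut point has radius $\ell_0/8$. It therefore suffices to show that

$$\Psi''\le\psi_\alpha+\psi_\beta-s+7 .\tag{8}$$

If $J_0$ is the middle half of $I$, then $s=0$ and $\ell_0=|I|/2$. A cell has $\Psi''=0$, and a wing has $\Psi''\le\psi_\alpha+\psi_\beta+4$. So (8) holds.

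Otherwise, $\ell_0=\frac34\,2^{-i}|I|$ and $\psi_\alpha\le k\le\psi_\alpha+3$. A cell again has $\Psi''=0$. The left wing lies in $I_i$, so it has $\Psi''\le(k-i)+4$. The right wing has $\Psi''\le(i+4)+\psi_\beta$. Since

$$\max\{i,k-i\}=k-s\le\psi_\alpha+3-s,$$

inequality (8) holds in every case. This proves (7).

The initial task has $\Psi=0$, and $\Psi$ is never negative. Add (7) along the sequence. This shows that the search lengths of all members but the last, together with the initial value of $\Psi$ for the last, sum to $O(L)$. If the last member searches, then its search length is at most $k\le\psi_\alpha+3=O(L)$. □

**Theorem 4.1.** *Let problem* (BX) *have integer data and a nonempty, compact feasible set. In exact arithmetic, the algorithm OUTPATH generates the entire efficient outcome set $Y_E$. It uses $O(\sqrt nL)$ rounds, each consisting of $O(E+1)$ Newton steps. These are followed by $O(E+1)$ independent continued fraction expansions of length $O(L)$ and one planar convex hull computation.*

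*Proof.* By Lemma 4.3, there are $O(E+1)$ tasks. Each makes one Newton step per round and reports at most two outcomes. A task begins when its parent ends, and it waits for no other task. Add the bound of Lemma 4.4 over a task and its ancestors. By Lemma 4.5, every task ends within $O(\sqrt\nu L)=O(\sqrt nL)$ rounds.

The intervals of the tasks that do not split cover $[0,1]$. Hence $[0,1]$ is covered by intervals $[a,b]$, each flat at some level $\varepsilon\le\varepsilon_*$, for which the outcome $y$ of a midpoint probe at that level was reported. For such an interval, put

$$f(\lambda)=h(\lambda)-(1-\lambda)y_1-\lambda y_2 .$$

This function is convex and nonnegative. By (1) and (2),

$$f(a)+f(b)=D([a,b])+2f\Big(\frac{a+b}2\Big)\le514\varepsilon\le\bar\varepsilon .$$

Thus $f\le\bar\varepsilon$ on $[a,b]$. The set $Z$ therefore satisfies the hypothesis of Lemma 2.3, and Step 6 outputs exactly the bounded faces of $P$. Their union is $Y_E$. □

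*Remark 4.1.* When the two criteria coincide, finding $Y_E$ means finding the optimal value of an arbitrary linear program over $X$. Any smaller round bound for (BX) would thus apply to that problem as well.

## 5. Illustrative problems

OUTPATH chooses new weights while its scalar problems are still only partly solved, and it reuses their iterates. The problems in this section show what is lost when the scalar solver is treated as a black box.

A *scalarization method* knows $n$ and $L$ and otherwise learns about (BX) only through queries. A query is a quasiconcave function $\varphi:\mathbf R^2\to\mathbf R\cup\{-\infty\}$ that attains its maximum on every outcome set consistent with the earlier answers. The answer is a maximizer $y$ of $\varphi$ over $Y$, chosen by the solver. If $\varphi$ is polyhedral and concave with a finite maximum, the answer also contains a multiplier. This is a vector $\pi$ such that $y$ maximizes $\langle\pi,\cdot\rangle$ over $Y$ and $\varphi-\langle\pi,\cdot\rangle$ over $\mathbf R^2$. A *stage* is a batch of queries, all chosen before any of them is answered.

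This model includes weighted sums, constraints on the criteria and Chebyshev problems. It also includes OUTSET after its initial test for complete efficiency. Indeed, the slope found in Step 4 of OUTSET is determined by the maximum of a linear fractional function of the outcome.

**Theorem 5.1.** *Let $r,Q\ge1$ be integers, and consider a deterministic scalarization method that makes at most $Q$ queries per stage. There is a problem* (BX) *with $n=2r+3$, $E\le2r+2$ and $L=O(r\log(Q+1))$, together with valid answers, for which $Y_E$ is not determined after $r$ stages.*

*Proof.* Put $N=2(Q+1)^r$ and $q(t)=(t,-t^2)$. For $T\subseteq\{0,\dots,N\}$, let $Y(T)=\operatorname{conv}q(T)$. Every $q(t)$ with $t\in T$ is an efficient extreme point of $Y(T)$. If $|T|\le n$, then $Y(T)$ is the outcome set obtained by taking $X$ to be the unit simplex and the columns of $C$ to be the points of $q(T)$, repeated as necessary. We may take $U=2nN^2$.

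We maintain a set $T$ and two consecutive elements $a<b$ of it. Write $T^+=T\cup\{a,a+1,\dots,b\}$. All answers given so far will be valid for $Y(T')$ whenever $T\subseteq T'\subseteq T^+$. Initially $T=\{0,N\}$.

Given a stage, choose for each query a maximizer $y^+$ over $Y(T^+)$. Divide $[a,b]$ into $Q+1$ equal parts. If a point of $Y(T^+)$ lies strictly above the line through $q(a')$ and $q(b')$, then its first coordinate lies in $(a',b')$. Hence there is a part $[a',b']$ for which none of the points $y^+$ lies strictly above this line. Put

$$T_1=T\cup\{a',b'\},\qquad T_1^+=T\cup\{a',a'+1,\dots,b'\}.$$

For each query $\varphi$, take a maximizer $y$ over $Y(T_1^+)$. Since $T_1^+\subseteq T^+$, we have $\varphi(y^+)\ge\varphi(y)$. If $y$ lies strictly above the line, then the segment from $y$ to $y^+$ crosses the chord from $q(a')$ to $q(b')$. By quasiconcavity, the crossing point is also a maximizer over $Y(T_1^+)$. So there is always a maximizer on or below the line, that is, in $Y(T_1)$.

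Answer with this point and, where required, a multiplier for $Y(T_1^+)$. The answer is valid for every $Y(T')$ with $T_1\subseteq T'\subseteq T_1^+$. Continue with $T_1$, $a'$ and $b'$.

After $r$ stages, $b-a=2$ and $|T|\le2r+2$. The sets $Y(T)$ and $Y(T\cup\{a+1\})$ are both consistent with all answers, and their efficient sets differ. □

When $Q$ is polynomial in $L$, Theorem 5.1 gives $\Omega(L/\log L)$ stages. The theorem counts stages of solver calls. It does not bound the Newton steps within a call, and the linear programs in these particular examples are easy.

## 6. More than two criteria

For $p\ge3$, we keep a net of probes over the whole weight simplex. This retains the round bound but uses more steps per round.

**Theorem 6.1.** *Fix $p\ge2$, and let problem* (MX) *have integer data and a nonempty, compact feasible set. In exact arithmetic, $Y_E$ can be generated with $O(\sqrt nL)$ rounds, each consisting of*

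$$O\big(V^{\lfloor p/2\rfloor}(\sqrt nL)^{p-1}\big)$$

*Newton steps. The remaining work is polynomial in $V$, $n$ and $L$, and it involves only vectors and matrices whose dimensions depend on $p$ alone.*

*Proof.* Put $\sigma=1/48$. At the current level $\varepsilon$, write $|w|_x=\|g(w,\varepsilon)\|_x^*$. This is a Euclidean seminorm on $\mathbf R^p$, and one Newton step at $x$ computes its matrix. We maintain a set of pairs $(w,x)$, where $w\in\Lambda$ and $x$ is a probe at $w$, with two properties.

(A) For every $w'\in\Lambda$, some pair $(w,x)$ satisfies $|w'-w|_x\le1/8$.

(B) Any two distinct pairs $(w,x)$ and $(w',x')$ satisfy $|w'-w|_x>\sigma$.

At level $\varepsilon_1$, a single pair $(w,x^0)$ suffices.

*Updating the pairs.* For each pair $(w,x)$, choose a $\sigma$-net, in $|\cdot|_x$, of the set $\{w'\in\Lambda\mid |w'-w|_x\le1/8\}$. A net of bounded size is obtained by taking one point of this set from each cube of a fine enough grid, in Euclidean coordinates for the seminorm. For each net point, move a copy of $x$ there by a change of type (i). Then divide the level by $1+1/(20\sqrt\nu)$ by a change of type (ii). Call the resulting pairs *candidates*.

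By Theorem 2.1(a), (c), the seminorm grows by a factor of at most $(6/5)^2(21/20)<2$ in this process. Every weight in $\Lambda$ is thus within $2\sigma$ of some candidate, in the seminorm of that candidate.

Say that two candidates *conflict* if their weights are within $\sigma$ in the seminorm of at least one of them. Keep a maximal conflict-free set. Then (B) holds.

Suppose that $(w,x)$ and $(w',x')$ conflict, say with $|w'-w|_x\le\sigma$. By Theorem 2.1(b), the point $x(g(w',\varepsilon))$ is within local distance $1/5$ of $x$ and $1/24$ of $x'$. By Theorem 2.1(c), the two seminorms differ by a factor less than 2. Every weight is therefore within $4\sigma+2\sigma=1/8$ of a retained pair, which proves (A).

Each update takes a bounded number of rounds. After $O(\sqrt nL)$ updates, the level first falls below $\bar\varepsilon$, and we stop. By (A) and (1), the outcomes of the pairs satisfy the hypothesis of Lemma 2.3. Rounding and a convex hull computation in $\mathbf R^p$ give $Y_E$.

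*Counting the pairs.* The polytope $\{(w,t)\mid w\in\Lambda,\ h(w)\le t\le G+1\}$ has dimension $p$ and at most $V+p+1$ facets. By the upper bound theorem [15], applied to a simplicial perturbation of its dual, its barycentric subdivision has $O(V^{\lfloor p/2\rfloor})$ simplices. Projecting its lower boundary covers $\Lambda$ by that many simplices. On each of them, $h=\langle\cdot,v\rangle$ for some $v\in Y$.

Fix one such simplex, with vertices $w^0,\dots,w^{p-1}$. Consider a pair whose weight $w$ lies in it and has barycentric coordinates $\theta_0,\dots,\theta_{p-1}$. For each $j$, let $r_j$ be the least number of the form $2^i\min\{1,\varepsilon/G\}$, with $i\ge0$ an integer, that is at least $\theta_j$. Classify the pairs by the index of a largest coordinate and by the numbers $r_j$ for the other indices. There are $O(L^{p-1})$ classes. Fix one class, and number the vertices so that $\theta_0\ge1/p$.

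For a pair in this class, put $y=\bar Cx(g(w,\varepsilon))$ and $f_j=\langle w^j,v-y\rangle$. Then $0\le f_j\le2G$, and $\sum_j\theta_jf_j\le\varepsilon$ by (1). Hence $f_0\le p\varepsilon$, and $r_jf_j\le2\varepsilon$ for $j\ge1$. Define $u,z\in\mathbf R^{p-1}$ by

$$u_j=\theta_j/r_j\in[0,1],\qquad z_j=r_j(f_0-f_j)/\varepsilon\in[-2,2p].$$

For two pairs in the class, substitution, property (B) and Lemma 2.2 give

$$\langle u-u',z-z'\rangle=\frac1\varepsilon\langle w-w',y-y'\rangle\ge\frac{\sigma^2}{4\nu}.$$

It follows that

$$\|(u+z)-(u'+z')\|_2^2\ge4\langle u-u',z-z'\rangle\ge\sigma^2/\nu .$$

The points $u+z$ lie in a cube of bounded size in $\mathbf R^{p-1}$. So the class has $O(\nu^{(p-1)/2})$ members. Multiplying by the numbers of classes and simplices gives the stated bound. The numbers of candidates and of Newton steps per round exceed the number of pairs by at most a constant factor. □

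## 7. Concluding remarks

For a bicriteria problem with integer data and a compact feasible set, the bound on the number of successive Newton steps need not depend on the number of efficient edges. That number governs only how many steps are taken side by side. The tasks of OUTPATH do not communicate before the final rounding, and $E$ need not be known in advance.

The constants were chosen to keep the proofs short, and we make no claim about practical speed. We have not analyzed finite-precision iterates, or the techniques that lower the arithmetic cost per step for a single linear program [9]. For $p=2$, Theorem 4.1 uses fewer steps per round than Theorem 6.1 by a factor of $\sqrt nL$. Whether the factor $(\sqrt nL)^{p-1}$ can also be removed for $p\ge3$ is left open.

## References

1. I. Adler and R. D. C. Monteiro, *A geometric view of parametric linear programming*, Algorithmica **8** (1992), 161–176.
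2. Y. P. Aneja and K. P. K. Nair, *Bicriteria transportation problem*, Management Science **25** (1979), 73–78.
3. H. P. Benson, *Generating the efficient outcome set in multiple objective linear programs: the bicriteria case*, Acta Mathematica Vietnamica **22** (1997), 29–51.
4. H. P. Benson, *An outer approximation algorithm for generating all efficient extreme points in the outcome set of a multiple objective linear programming problem*, J. of Global Optimization **13** (1998), 1–24.
5. V. Blanco, J. Puerto and S. El-Haj Ben-Ali, *A semidefinite programming approach for solving multiobjective linear programming*, arXiv:1112.6075.
6. F. Bökler, M. Ehrgott, C. Morris and P. Mutzel, *Output-sensitive complexity of multiobjective combinatorial optimization*, J. of Multi-Criteria Decision Analysis **24** (2017), 25–36.
7. F. Bökler and P. Mutzel, *Output-sensitive algorithms for enumerating the extreme nondominated points of multiobjective combinatorial optimization problems*, Algorithms – ESA 2015, Springer (2015), 288–299.
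8. K. L. Clarkson, *Fast algorithms for the all nearest neighbors problem*, Proceedings of the 24th Symposium on Foundations of Computer Science (1983), 226–232.
9. M. B. Cohen, Y. T. Lee and Z. Song, *Solving linear programs in the current matrix multiplication time*, J. of the ACM **68** (2021), Article 3.
10. L. Csirmaz, *Inner approximation algorithm for solving linear multiobjective optimization problems*, arXiv:1808.01786.
11. C. Daskalakis, I. Diakonikolas and M. Yannakakis, *How good is the Chord algorithm?*, SIAM J. on Computing **45** (2016), 811–858.
12. M. J. Eisner and D. G. Severance, *Mathematical techniques for efficient record segmentation in large shared databases*, J. of the ACM **23** (1976), 619–635.
13. J. Fliege, *An efficient interior-point method for convex multicriteria optimization problems*, Mathematics of Operations Research **31** (2006), 825–845.
14. G. Gallo, M. D. Grigoriadis and R. E. Tarjan, *A fast parametric maximum flow algorithm and applications*, SIAM J. on Computing **18** (1989), 30–55.
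15. P. McMullen, *The maximum numbers of faces of a convex polytope*, Mathematika **17** (1970), 179–184.
16. G. J. Minty, *Monotone (nonlinear) operators in Hilbert space*, Duke Mathematical J. **29** (1962), 341–346.
17. Yu. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, Boston, 2004.
18. Yu. Nesterov and M. J. Todd, *On the Riemannian geometry defined by self-concordant barriers and interior-point methods*, Foundations of Computational Mathematics **2** (2002), 333–361.
19. J. Renegar, *A polynomial-time algorithm, based on Newton's method, for linear programming*, Mathematical Programming **40** (1988), 59–93.
20. A. Schrijver, *Theory of Linear and Integer Programming*, John Wiley and Sons, Chichester, 1986.
21. E. A. Yıldırım and S. J. Wright, *Warm-start strategies in interior-point methods for linear programming*, SIAM J. on Optimization **12** (2002), 782–810.
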